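\documentclass{article}
\usepackage{fullpage,parskip,booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\ones}{{\bf 1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\real}{\mathbb R}
\newcommand{\voc}{\mathcal V}
\newcommand{\risk}{\mathcal R}
\newcommand{\cpt}{\mathfrak f}
\newcommand{\acc}{{\rm Acc}}
\newcommand{\ncrit}{n_{\rm crit}}
\newcommand{\mavg}{\mathfrak M_{\rm avg}}
\newcommand{\mmin}{\mathfrak M_{\rm min}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}

\title{Feature Condensation: How Many Samples LayerNorm Saves}
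\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the NLP task that Laurent, von Brecht and Bresson use to study feature collapse, LayerNorm raises test accuracy from $45\%$ to $100\%$ when words follow Zipf's law and each class has five samples. Their theory concerns the large sample limit, where this gap disappears. We prove a generalization gap between the two networks and, for sufficiently long sentences, determine its order. With LayerNorm, two samples per class suffice. Without it there is an explicit critical number of samples per class, and well below this number every minimizer of the empirical risk has vanishing test accuracy, whatever the weight decay and the embedding dimension. The critical number can be polynomial in the size of the vocabulary for every power law with exponent in $(0,1)$, and logarithmic for exponent $1$. The cause is a phenomenon that we call \emph{feature condensation}: the network spends nearly all of its embedding norm on the most frequent words and memorizes where they occur.
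\end{abstract}

\section{Introduction}

Normalization layers are widely believed to improve generalization, and not merely to speed up training. A convincing justification of this belief has to compare the same network with and without normalization, on the same data, after allowing the unnormalized network to tune its regularization. It should also say how much data normalization saves, and which property of the data is responsible.

Laurent, von Brecht and Bresson \cite{fc} found a natural setting for this question. Words are grouped into concepts, each class is a sequence of concepts, and a network must learn word embeddings from a few sentences per class. If all words are equally frequent, LayerNorm \cite{ln} makes no difference in their experiments. If the frequencies follow Zipf's law, removing LayerNorm lowers the test accuracy from $100\%$ to $45\%$. Their theorems describe the weights when there are infinitely many samples per class. Both networks then classify perfectly, so the link between normalization and generalization remained an empirical finding.

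We prove this link for the empirical risks and the random classes of \cite{fc}. Section \ref{sec:tale} explains the mechanism informally and section \ref{sec:theory} states the theorems. Let $K$ be the number of classes, $L$ the length of a sentence, and $\mu_1\ge\mu_2\ge\cdots$ the word frequencies within a concept. Set
\begin{equation}\label{ncrit}
\ncrit=\min\left\{\frac{\mu_1}{\sum_\beta\mu_\beta^2}\,,\ \frac{\log K}{L\mu_1^2}\right\}.
\end{equation}
Under the assumptions of section \ref{sec:theory}, and as $K\to\infty$, we show the following.
\begin{enumerate}
\item[(i)] Without LayerNorm, and with $n\ll\ncrit$ samples per class, the embeddings condense on the most frequent words and the test accuracy tends to $0$. This holds for all minimizers, all weight decays and all embedding dimensions at once.
\item[(ii)] Without LayerNorm, and with $n\gg\ncrit$, a suitable weight decay gives test accuracy tending to $1$. So $\ncrit$ is the sample complexity of the tuned network.
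\item[(iii)] With LayerNorm, the test accuracy tends to $1$ as soon as $n\ge2$, for any word frequencies.
\end{enumerate}
For power laws the ratio between the two sample complexities is unbounded, and it can be nearly the square root of the size of the vocabulary.

\subsection{Related works}

Feature collapse \cite{fc} is a local analogue of neural collapse \cite{nc}. The results of \cite{fc} concern the true risk and exactly symmetric families of classes. That paper attributes the poor accuracy of the unnormalized network to frequency-dependent embedding norms, which make the last layer sensitive to sampling noise. Condensation is an extreme form of this effect. An earlier paper of the same authors \cite{lt} proves error bounds for nearest neighbor rules with \emph{fixed} features. Our lower bound concerns a network that learns its features and is able to represent a perfect classifier.

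Among theoretical studies of normalization, \cite{lla} shows that it drives gradient descent toward flatter solutions, and \cite{wzc} shows that LayerNorm lets a looped transformer learn the power method. The closest work is that of Cao, Zou, Li and Gu \cite{czlg}. They construct two Gaussian patch models in which the classifier selected by batch normalization has a lower test error than the maximum margin classifier. We compare with the entire regularization path of the unnormalized network, and we obtain matching bounds on its sample complexity.

Weight decay on two linear layers is a trace norm penalty. Salakhutdinov and Srebro \cite{ss} argued, with a two-block example in matrix completion, that under non-uniform sampling no strength of this penalty serves both frequent and rare rows. Their argument is the nearest precursor of our lower bound. Weighted trace norms \cite{ss,fsss} and the max norm \cite{cz} are known remedies, and LayerNorm acts here much like a max norm constraint on one factor. See \cite{love} for the effect of weight decay on the embedding norms of popular items, and \cite{sagawa} for another problem in which memorizing costs less norm than learning.

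Several of our tools are borrowed. The convexity bound on the cross entropy is used in \cite{fc}, and comparison with a large margin solution of equal norm is used in \cite{wllm}. The use of Grothendieck's inequality follows \cite{gv}, the PAC-Bayes margin argument follows \cite{lst}, and the conditioning in appendix \ref{sub:mis} is a form of the planting method \cite{aco}.

\subsection{Limitations}

Our theorems are asymptotic and concern minimizers of the empirical risk, not trajectories of stochastic gradient descent. The results on the unnormalized network need sentences long enough to contain the most frequent word about $\log K$ times, with a large constant, so they do not literally cover the experiment of \cite{fc}. The lower bound is for ordinary weight decay, and it does not exclude other remedies such as frequency-weighted penalties. The matching upper bound uses a data-dependent weight decay. Finally, for the Zipf exponent $1$, our guarantee for LayerNorm excludes very small weight decays.

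\section{A tale of two solutions}\label{sec:tale}

We recall the task of \cite{fc}, writing $q,s,n$ for the parameters called $n_c,s_c,n_{\rm spl}$ there. There are $q\ge2$ concepts with $s$ words each. The vocabulary is $\voc=[q]\times[s]$ and has size $n_w=qs$. The word $(\alpha,\beta)$ has frequency $\mu_\beta$ within concept $\alpha$, where $\mu_1\ge\dots\ge\mu_s>0$ sum to $1$. We call $(\alpha,1)$ the \emph{top word} of concept $\alpha$.

The $K$ classes are given by latent variables $\bz_1,\dots,\bz_K$, drawn independently and uniformly from $[q]^L$. A sentence $\bx\sim\mathcal D_{\bz_k}$ has words $x_\ell=(z_{k,\ell},\beta_\ell)$, with $\beta_1,\dots,\beta_L$ drawn independently from $\mu$. The training set contains $n$ independent sentences $\bx_{k,1},\dots,\bx_{k,n}$ from each class $k$.

Both networks have word embeddings $\bw_v\in\real^d$, which are the columns of $W$, and linear weights $\bu_{k,\ell}\in\real^d$, which form $U$. Their scores for class $k$ are
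\[
h_{W,U}(\bx)_k=\sum_{\ell=1}^L\ip{\bu_{k,\ell},\bw_{x_\ell}}
\qquad\text{and}\qquad
h^*_{W,U}(\bx)_k=\sum_{\ell=1}^L\ip{\bu_{k,\ell},\varphi(\bw_{x_\ell})}.
\]
The LayerNorm $\varphi$, defined on non-constant vectors, subtracts the mean of the entries and rescales the result to norm $\sqrt d$. We write $f_k$ for the scores of the network under discussion and
\[
\risk_0=\frac1{Kn}\sum_{k=1}^K\sum_{i=1}^n\log\Big(1+\sum_{j\ne k}e^{f_j(\bx_{k,i})-f_k(\bx_{k,i})}\Big)
\]
for its cross entropy on the training set. As in the experiments of \cite{fc}, the networks $h$ and $h^*$ minimize, respectively,
\[
\risk_{\rm emp}=\risk_0+\frac\lambda2\big(\|W\|_F^2+\|U\|_F^2\big)
\qquad\text{and}\qquad
\risk^*_{\rm emp}=\risk_0+\frac\lambda2\|U\|_F^2 .
\]

The rest of this section is heuristic. Weight decay pushes $h$ toward a large \emph{normalized margin}, that is, a large training margin divided by $\|W\|_F\|U\|_F$. Two solutions compete.

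The first solution learns the concepts. It takes unit vectors $\cpt_1,\dots,\cpt_q$ that form a regular simplex and sets $\bw_{(\alpha,\beta)}=r_\beta\cpt_\alpha$ and $\bu_{k,\ell}=\cpt_{z_{k,\ell}}$. This is the directional collapse of \cite{fc}. Its typical margin is $L\ip{\mu,r}$, so its squared normalized margin is at most about
\[
\frac{L}{qK}\,\|\mu\|_2^2 .
\]
The second solution memorizes a single top word, say \emph{potato}. It gives \emph{potato} a unit embedding, gives all other words the embedding $0$, and lets $\bu_{k,\ell}$ count the training sentences of class $k$ that have \emph{potato} in position $\ell$. A sentence contains \emph{potato} about $M=L\mu_1/q$ times. When $n\mu_1$ is small the training margin is about $M$ and $\|U\|_F^2\approx KnM$. The squared normalized margin is therefore about
\[
\frac{L}{qK}\,\frac{\mu_1}{n}.
\]
Memorization wins when $n$ is smaller than
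\[
n_*:=\mu_1/\|\mu\|_2^2 .
\]

\subsection{The uniform case}
If $\mu$ is uniform then $n_*=1$, and memorizing a word brings no advantage. The number $n_*$ is also bounded when the top word carries a fixed fraction of the mass. So $n_*$ is large only if the top word is rare and yet much more frequent than a typical word.

\subsection{The long-tailed case}
Long tails have this property. For $\mu_\beta\propto\beta^{-a}$ we have $n_*=\sum_{\beta\le s}\beta^{-a}/\sum_{\beta\le s}\beta^{-2a}$, which has the following order.
\begin{center}
\begin{tabular}{cccccc}
\toprule
exponent & $0\le a<\frac12$ & $a=\frac12$ & $\frac12<a<1$ & $a=1$ & $a>1$\\
\midrule
$n_*$ & $s^a$ & $\sqrt s/\log s$ & $s^{1-a}$ & $\log s$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
No distribution has $n_*>\sqrt s$, because $\|\mu\|_2^2\ge\max(\mu_1^2,1/s)$.

The memorizing solution scores a new sentence by counting \emph{collisions}: positions where both the new sentence and a training sentence of the class contain \emph{potato}. The correct class has about $m=nL\mu_1^2/q$ collisions and a wrong class has about $m/q$. If $m\ll\log K$, then some of the $K-1$ wrong classes collect far more than $m$ collisions by chance. The two conditions $n\ll n_*$ and $m\ll\log K$ give the two terms of \eqref{ncrit}.

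LayerNorm removes the memorizing solution, since it gives all words the same norm. The margin is then largest when words that appear in the same position of the same class have the same representation. Such words belong to the same concept, and two samples per class already provide such pairs.

\section{Theory}\label{sec:theory}

A comparison of two candidates proves nothing about the actual minimizers. A minimizer could add a small collapsed component to the memorizing one, and this component could decide its predictions on new sentences. Theorem \ref{thm:fail} shows that no such correction rescues the network. All proofs are in the appendix.

\paragraph{Notation.}
We consider a sequence of tasks with $K\to\infty$ and $q$ fixed. The parameters $s,\mu,L,n,d$ may vary along the sequence. \emph{With high probability} means with probability tending to $1$ over the latent variables and the training set. \emph{Minimizer} means global minimizer. The terms $o(1)$ and $O(\cdot)$ never depend on $\lambda$ or on the choice of minimizer. The test accuracy is
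\[
\acc=\frac1K\sum_{k=1}^K\ \Prob_{\bx\sim\mathcal D_{\bz_k}}\big[f_k(\bx)>f_j(\bx)\text{ for all }j\ne k\big].
\]

\paragraph{Condensed configurations.}
The memorizing solution motivates the following definition.
\begin{definition}[Condensation]
The matrix $W$ is $\tau$-condensed if $\sum_{\alpha}\sum_{\beta\ge2}\|\bw_{(\alpha,\beta)}\|^2\le\tau\|W\|_F^2$.
\end{definition}

\subsection{Proving the separation}

Our two results on the unnormalized network share one assumption.
\begin{assumption}[Sentence Length]\label{ass}
$\ 1000\,q^2(\log K)/\mu_1\le L\le K$.
\end{assumption}

\begin{theorem}[Condensation and Failure of $h$]\label{thm:fail}
Suppose that assumption \ref{ass} holds, that $\mu_2\le(1-g)\mu_1$ for a fixed $g>0$, and that $n/\ncrit\to0$. Then with high probability the following holds for all $\lambda>0$ and all $d\ge1$. Every minimizer $(W,U)$ of $\risk_{\rm emp}$ has an $o(1)$-condensed matrix $W$ and satisfies
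\[
\acc(h_{W,U})=o(1).
\]
\end{theorem}

The failure is not caused by ties: for every nonzero minimizer, a wrong class strictly beats the correct one on most test sentences. Nor is it caused by underfitting. The proof constructs weights that separate the training set, so minimizers have no training error when $\lambda$ is small. For $d>n_w$ the theorem covers all local minimizers, since these are global by the last appendix of \cite{fc}.

The next theorem shows that $\ncrit$ is the correct threshold.

\begin{theorem}[Sharpness]\label{thm:sharp}
Suppose that assumption \ref{ass} holds, that $K\ge\mu_1^{-7}$, $n\ge2$, $d\ge1$, and that $n/\ncrit\to\infty$. Then with high probability there is a nonempty open interval of weight decays $\lambda$, depending on the training set, for which every minimizer of $\risk_{\rm emp}$ satisfies $\acc(h_{W,U})=1-o(1)$.
\end{theorem}

Our last theorem concerns LayerNorm and makes no assumption on the frequencies.

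\begin{theorem}[Two Samples Suffice for $h^*$]\label{thm:ln}
Suppose that $n\ge2$, $d\ge q$ and
\[
\delta:=\sqrt{\frac{\log K}{L}}+\sqrt{\frac{n_w}{KL}}+\frac1K\ \longrightarrow\ 0 .
\]
Then the following hold with high probability.
\begin{enumerate}
\item[(i)] For all $\lambda\ge\delta^{1/3}\frac{dL}{K\log K}$, every minimizer of $\risk^*_{\rm emp}$ satisfies $\acc(h^*_{W,U})=1-O(\delta)$.
\item[(ii)] If $\delta\log^3K\to0$ and $d\,n_w\log K=o(K)$, then for all $\lambda>0$, every minimizer of $\risk^*_{\rm emp}$ satisfies $\acc(h^*_{W,U})=1-o(1)$.
\end{enumerate}
\end{theorem}

For power laws the three theorems apply to one and the same task.

\begin{corollary}[Power Laws]
Fix $a\in(0,1]$, $d\ge q$ and an integer $p\ge2$. Let $\mu_\beta\propto\beta^{-a}$, $K=s^p$ and $L=\lceil1000q^2(\log K)/\mu_1\rceil$, and let $s\to\infty$. Then the following hold with high probability.
\begin{enumerate}
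\item[(i)] If $n/n_*\to0$, the minimizers for $h$ have accuracy $o(1)$ for all $\lambda>0$.
\item[(ii)] If $n/n_*\to\infty$ and $p\ge7$, the minimizers for $h$ have accuracy $1-o(1)$ for some $\lambda>0$.
\item[(iii)] If $n\ge2$, the minimizers for $h^*$ have accuracy $1-o(1)$. This holds for all $\lambda>0$ when $a<1$, and for all $\lambda\ge(\log s)/K$ when $a=1$.
\end{enumerate}
\end{corollary}

To see this, take $g=1-2^{-a}$ and note that $\mu_1\ge1/s$. The second term of \eqref{ncrit} has order $1/\mu_1\ge n_*$, so $\ncrit$ has the order of $n_*$. Finally, $L/\log K$ has order $s^{1-a}$ when $a<1$ and order $\log s$ when $a=1$, which gives the hypotheses of theorem \ref{thm:ln}.

\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

Section \ref{app:prelim} contains a comparison principle that holds for every weight decay, along with notation and standard inequalities. Sections \ref{app:fail}, \ref{app:sharp} and \ref{app:ln} prove theorems \ref{thm:fail}, \ref{thm:sharp} and \ref{thm:ln}, and can be read independently. Throughout, $K$ is sufficiently large and $X\lesssim Y$ means $X=O(Y)$.

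\section{Preliminaries and notations}\label{app:prelim}

\subsection{Margins}
The training margins are the numbers $f_k(\bx_{k,i})-f_j(\bx_{k,i})$ with $j\ne k$. Let $\mavg$ be their average and $\mmin$ their minimum. The function $\psi(t)=\log(1+(K-1)e^{-t})$ is strictly convex and strictly decreasing.

\begin{lemma}\label{lem:compare}
For either network, $\psi(\mavg)\le\risk_0\le\psi(\mmin)$. If $(W,U)$ is a minimizer, then $\sum_k\bu_{k,\ell}=0$ for all $\ell$, and
\[
\mavg(W,U)\ge\mmin(W',U')
\]
for all weights $(W',U')$ that have the same penalty as $(W,U)$.
\end{lemma}
\begin{proof}
The upper bound on $\risk_0$ is immediate. For the lower bound, apply Jensen's inequality to the sum over $j$ and then to $\psi$. Equal penalties force $\risk_0(W,U)\le\risk_0(W',U')$, which gives the comparison of margins. Finally, subtracting $\frac1K\sum_j\bu_{j,\ell}$ from each $\bu_{k,\ell}$ preserves all margins, and it lowers the penalty unless this mean is zero.
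\end{proof}

\subsection{Count vectors}
Let $\bc_{k,\ell}\in\real^{\voc}$ count the words in position $\ell$ of class $k$, so that $\bc_{k,\ell}(v)=|\{i:x_{k,i,\ell}=v\}|$. Since the latent variables are random, these $KL$ vectors are independent copies of a vector $\bc$ with
\begin{equation}\label{moments}
\E\bc=\frac nq\,\ones_q\otimes\mu,\qquad
\Sigma:=\E\bc\bc^T=\frac nq\,I_q\otimes A,\qquad A:={\rm diag}(\mu)+(n-1)\mu\mu^T .
\end{equation}
With $\bar\bc_\ell=\frac1K\sum_k\bc_{k,\ell}$, the average margin of $h$ is
\begin{equation}\label{avg}
\mavg(W,U)=\frac1{n(K-1)}\sum_{k,\ell}\ip{\bu_{k,\ell},W(\bc_{k,\ell}-\bar\bc_\ell)} .
\end{equation}
A \emph{test pair} $(k,\bx)$ consists of a uniformly random class $k$ and a fresh sentence $\bx\sim\mathcal D_{\bz_k}$.

\subsection{Standard inequalities}
We use Hoeffding's inequality and the Chernoff bounds
\[
\Prob\big[|X-\E X|\ge t\,\E X\big]\le2e^{-t^2\E X/3}\quad(0<t\le1),\qquad
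\Prob[X\ge D]\le(e\,\E X/D)^D
\]
for a sum $X$ of independent $[0,1]$-valued variables. For a real matrix $P$, let $\|P\|_{\infty\to1}$ be the maximum of $a^TPa'$ over sign vectors $a,a'$. Grothendieck's inequality (see \cite{gv}) states that
\[
\Big|\sum_{v,v'}P(v,v')\ip{\by_v,\by_{v'}}\Big|\le2\|P\|_{\infty\to1}
\]
for all unit vectors $\by_v$ in any dimension.

\section{Proof of theorem \ref{thm:fail}}\label{app:fail}

Set $\kappa=\|\mu\|_2^2$, $M=L\mu_1/q$ and $m=nM\mu_1$. The hypothesis $n=o(\ncrit)$ says that $n\kappa=o(\mu_1)$ and $m=o(\log K)$. Together with $\kappa\ge\mu_1^2$ and assumption \ref{ass}, this gives
\begin{equation}\label{basic}
n^2\kappa\le n\mu_1=o(1),\qquad n\le K,\qquad 1000q\log K\le M\le K,\qquad mK\ge qM^2 .
\end{equation}
Fix $\varepsilon>0$. It suffices to prove the conclusion with probability $1-\varepsilon-o(1)$. Implied constants in this section may depend on $q$, $g$ and $\varepsilon$.

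We first define a number $C$ of collisions that many wrong classes reach by chance. We then show that every minimizer is a memorizing solution up to a relative squared error $O(C/M)$. This precision is enough to make all other contributions to the relevant test scores $o(C)$.

\subsection{The collision level}
Let $C$ be the largest positive integer such that
\begin{equation}\label{defC}
\Big(\frac{400\,q\,C}{m}\Big)^C\le\frac K{\log K},
\end{equation}
and set $\eta=C/M$. The integer $1$ satisfies \eqref{defC} because $mK\ge qM^2$, so $C$ is well defined.

\begin{lemma}\label{lem:C}
We have $m=o(C)$ and $C=o(\log K)$. In particular $\max(1/K,\,1/M,\,n\mu_1)\le\eta=o(1)$.
\end{lemma}
\begin{proof}
Fix $R\ge1$. If $Rm<1$ then $C>Rm$. Otherwise $C'=\lceil Rm\rceil\le2Rm$ satisfies $(400qC'/m)^{C'}\le(800qR)^{2Rm}=K^{o(1)}$, and so $C\ge Rm$. Thus $C/m\to\infty$. Taking logarithms in \eqref{defC} gives $C=o(\log K)$. The last claim follows from \eqref{basic} and $n\mu_1=m/M$.
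\end{proof}

\subsection{Properties of a typical training set}
For $\alpha\in[q]$ and $j\ne k$ define
\[
I_k^\alpha=\{\ell:z_{k,\ell}=\alpha\},\qquad
J_{k,j}^\alpha=\{\ell\in I_k^\alpha:\bc_{j,\ell}(\alpha,1)\ge1\},\qquad
b=\Big\lfloor\frac{nM}{8q}\Big\rfloor,\qquad
\hat\Sigma=\sum_{k,\ell}\bc_{k,\ell}\bc_{k,\ell}^T .
\]

\begin{lemma}\label{lem:typical}
With probability at least $1-\varepsilon-o(1)$ the following hold.
\begin{enumerate}
\item[(a)] Each training sentence contains each top word between $M/2$ and $2M$ times. Moreover $L/(2q)\le|I_k^\alpha|\le2L/q$ and $|J^\alpha_{k,j}|\ge b$ for all $\alpha$ and all $j\ne k$.
\item[(b)] $\|\hat\Sigma-KL\Sigma\|_F\lesssim nK$ and $\|\sum_{k,\ell}(\bc_{k,\ell}-\E\bc)\|\lesssim\sqrt{nKL}$.
\item[(c)] For every $d\ge1$ there are weights with
\[
\|W'\|_F=1,\qquad\|U'\|_F^2\le KnM(1+O(\eta)),\qquad\mmin(W',U')\ge M(1-O(\eta)).
\]
\end{enumerate}
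\end{lemma}
\begin{proof}
(a) The first two counts are binomial with means $M$ and $L/q$. Given $\bz_k$, each $\ell\in I_k^\alpha$ lies in $J^\alpha_{k,j}$ independently with probability $(1-(1-\mu_1)^n)/q\ge n\mu_1/(2q)$. So $|J_{k,j}^\alpha|$ has conditional mean at least $nM/(4q)$ when $|I_k^\alpha|\ge L/(2q)$. All these means are at least $250\log K$, and there are $O(K^2)$ counts. The Chernoff bound gives (a) with high probability.

(b) We have $\|\bc\|^2=n+N$, where $N$ counts the ordered pairs $i\ne i'$ of samples that show the same word. Since $n\kappa\le1$, we get $\E\|\bc\|^2\le2n$. Two such pairs may have two, one or no indices in common, so
\[
\E N^2\le2n^2\kappa+4n^3\sum_\beta\mu_\beta^3+n^4\kappa^2\le7n^2 .
\]
Hence $\E\|\bc\|^4\le16n^2$. By independence, the two norms in (b) have second moments at most $16n^2KL\le16n^2K^2$ and $2nKL$. We conclude with Markov's inequality.

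(c) By padding with zeros we may take $d=1$. Let $v=(1,1)$ and let $M_{k,i}$ be the number of occurrences of $v$ in $\bx_{k,i}$. On the event (a), set
\[
w'_v=1,\qquad w'_{v'}=0\ \ (v'\ne v),\qquad u'_{k,\ell}=\sum_{i=1}^n\frac{M}{M_{k,i}}\,\ones_{\{x_{k,i,\ell}=v\}} .
\]
Then $f_k(\bx_{k,i})\ge M$. For $j\ne k$ we have $f_j(\bx_{k,i})\le2X$, where $X=\sum_{\ell:\,x_{k,i,\ell}=v}\bc_{j,\ell}(v)$. Given $\bz_j$ and a sentence $\bx_{k,i}$ with $M_{k,i}\le2M$, the variable $X$ is binomial with mean at most $2m$. Put $D=2400q(C+1)$. Since $C+1$ violates \eqref{defC},
\[
\Prob[X\ge D]\le\Big(\frac{m}{400q(C+1)}\Big)^D\le\Big(\frac{\log K}{K}\Big)^{2400q}.
\]
There are at most $K^3$ triples $(k,i,j)$. So with high probability $\mmin\ge M-2D=M(1-O(\eta))$.

For the norm of $U'$ we use the identity $M^2/x=2M-x+(x-M)^2/x$. On the event (a) it gives
\[
\|U'\|_F^2\le KnM+\sum_{k,i}(M-M_{k,i})+\frac2M\sum_{k,i}(M_{k,i}-M)^2+4\sum_{k,\ell}\bc_{k,\ell}(v)\big(\bc_{k,\ell}(v)-1\big).
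\]
The first sum equals $\sum_{k,\ell}(\E\bc(v)-\bc_{k,\ell}(v))$, so it is centered with variance at most $2KnM\le2(Kn)^2$. The last two terms are nonnegative, with expectations at most $2Kn$ and $4Knm$. By Markov's inequality, all three are $O(KnC)$ with probability at least $1-\varepsilon/2$.
\end{proof}

\subsection{Proof of condensation}
Suppose the event of lemma \ref{lem:typical} holds, and let $(W,U)$ be a minimizer for some $\lambda$ and $d$. If $W=0$ or $U=0$ then both vanish, and the theorem is trivial. Otherwise we rescale $W'$ and $U'$ to have the norms of $W$ and $U$, and lemma \ref{lem:compare} gives
\[
\frac{\mavg(W,U)}{\|W\|_F\|U\|_F}\ge\frac{M(1-O(\eta))}{\sqrt{KnM}},\qquad\sum_k\bu_{k,\ell}=0 .
\]
We use nothing else about the minimizer. These relations, and the conclusions of the theorem, are unchanged if $W$ and $U$ are multiplied by positive scalars. So we normalize $\|W\|_F=1$ and $\|U\|_F^2=KnM$. By \eqref{avg},
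\begin{equation}\label{aligned}
\sum_{k,\ell}\ip{\bu_{k,\ell},W\bc_{k,\ell}}\ge KnM(1-O(\eta)).
\end{equation}
Define
\[
\tau=\sum_\alpha\sum_{\beta\ge2}\|\bw_{(\alpha,\beta)}\|^2,\qquad
\omega_\alpha=\sum_\beta\mu_\beta\|\bw_{(\alpha,\beta)}\|,\qquad
\omega=\max_\alpha\omega_\alpha,\qquad
\be_{k,\ell}=\bu_{k,\ell}-W\bc_{k,\ell}.
\]
Separating the term $\beta=1$ and applying Cauchy--Schwarz to the others gives
\begin{equation}\label{omega}
\sum_\alpha\omega_\alpha^2\le2\mu_1^2+2\kappa\tau .
\end{equation}

\begin{lemma}\label{lem:cond}
We have $\tau\lesssim\eta$ and $\sum_{k,\ell}\|\be_{k,\ell}\|^2\lesssim KnC$.
\end{lemma}
\begin{proof}
The gap between $\mu_1$ and $\mu_2$ gives $\sum_{\alpha,\beta}\mu_\beta\|\bw_{(\alpha,\beta)}\|^2\le\mu_1(1-g\tau)$. By \eqref{moments}, \eqref{omega} and lemma \ref{lem:typical}(b),
\begin{align*}
\sum_{k,\ell}\|W\bc_{k,\ell}\|^2={\rm Tr}(W\hat\Sigma W^T)
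&\le KnM\Big(1-g\tau+2n\mu_1+\frac{2n\kappa}{\mu_1}\tau\Big)+O(nK)\\
&\le KnM\Big(1-\frac{g\tau}2+O(\eta)\Big).
\end{align*}
Expanding the squares and using \eqref{aligned}, we obtain
\[
0\le\sum_{k,\ell}\|\be_{k,\ell}\|^2\le KnM\big(O(\eta)-g\tau/2\big),
\]
which proves both claims.
\end{proof}

So $W$ is $o(1)$-condensed. In particular some top word $v=(\alpha,1)$ satisfies $\|\bw_v\|^2\ge1/(2q)$. Fix such a word. Set $\xi_{j,\ell}=\|\bu_{j,\ell}-\bc_{j,\ell}(v)\bw_v\|$ if $\bc_{j,\ell}(v)\ge1$, and $\xi_{j,\ell}=0$ otherwise.

\begin{lemma}\label{lem:small}
We have $\displaystyle\frac\omega K\sum_{j,\ell}\|\bu_{j,\ell}\|=o(C)$ and $\displaystyle\frac1K\sum_{j,\ell}\xi_{j,\ell}=o(b)$.
\end{lemma}
\begin{proof}
By \eqref{omega} and lemma \ref{lem:cond}, $\omega^2\lesssim\mu_1^2+\kappa\eta$. Therefore
\[
nL\omega^2\lesssim m+C\,\frac{n\kappa}{\mu_1}=o(C)\qquad\text{and}\qquad n^2\omega^2\lesssim n^2\kappa=o(1).
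\]
We have $\|\bu_{j,\ell}\|\le\|\be_{j,\ell}\|+\sum_{v'}\bc_{j,\ell}(v')\|\bw_{v'}\|$. Sum over $(j,\ell)$, using Cauchy--Schwarz and lemma \ref{lem:cond} for the first term and lemma \ref{lem:typical}(b) for the second. This gives
\[
\frac\omega K\sum_{j,\ell}\|\bu_{j,\ell}\|\lesssim\sqrt{nL\omega^2C}+nL\omega^2+\sqrt{nL\omega^2/K}=o(C).
\]
By lemma \ref{lem:typical}(a), at most $2KnM$ pairs $(j,\ell)$ have $\bc_{j,\ell}(v)\ge1$. The same tools then give
\begin{align*}
\sum_{j,\ell}\xi_{j,\ell}
&\le\Big(2KnM\sum_{j,\ell}\|\be_{j,\ell}\|^2\Big)^{1/2}+\sum_{v'\ne v}\hat\Sigma(v,v')\|\bw_{v'}\|\\
&\lesssim KnM\sqrt\eta+KnM\,n\omega+nK=o(KnM).
\end{align*}
Since $nM\lesssim b$, the second claim follows.
\end{proof}

\subsection{Proof of misclassification}\label{sub:mis}

The first estimate of lemma \ref{lem:small} will show that the correct class scores $o(C)$. We need a wrong class whose score has order $C$. The difficulty is that the lemma only controls an average over classes, while the classes that have $C$ collisions with a given sentence are rare. We therefore count collisions in a way that makes all wrong classes equally likely to reach $C$.

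Whenever $L/(2q)\le|I_k^\alpha|\le2L/q$, draw for each $j\ne k$, independently, a uniformly random subset $B^\alpha_{k,j}$ of $J^\alpha_{k,j}$ of size $b$. If $|J^\alpha_{k,j}|<b$, draw it from $I_k^\alpha$ instead. Given $\bz_k$, the sets $J^\alpha_{k,j}$ are independent and their laws are invariant under permutations of $I_k^\alpha$. So given $\bz_k$, the sets $B_{k,j}^\alpha$ with $j\ne k$ are independent uniform $b$-subsets of $I_k^\alpha$.

For a test pair $(k,\bx)$ let $T=\{\ell:x_\ell=(\alpha,1)\}\subset I_k^\alpha$, and write $t=|T|$ and $I=|I_k^\alpha|$. Let $E_j$ be the event $|T\cap B^\alpha_{k,j}|=C$. Let $\pi=\pi(I,t)$ be the probability that a fixed $t$-subset and a uniform $b$-subset of a set of size $I$ have exactly $C$ common elements. This probability is the same if the $b$-subset is fixed and the $t$-subset is uniform. We call the test pair \emph{$\alpha$-crowded} if $M/4\le t\le4M$ and at least $(K-1)\pi/2$ of the events $E_j$ occur.

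\begin{lemma}\label{lem:crowded}
With high probability over the data and the sets $B^\alpha_{k,j}$, a test pair is $\alpha$-crowded for every $\alpha$ with conditional probability $1-o(1)$.
\end{lemma}
\begin{proof}
By Markov's inequality it suffices to work under the joint law of all variables, with $\alpha$ fixed. With probability $1-o(1)$ we have $L/(2q)\le I\le2L/q$. Then $t$ is binomial with mean in $[M/2,2M]$, so $M/4\le t\le4M$ with probability $1-o(1)$. In that case \eqref{basic} and lemma \ref{lem:C} give $C\le t\le I/2$, $b-C\ge nM/(16q)$ and $b/I\le n\mu_1/(4q)$. Therefore
\begin{align*}
\pi&=\binom tC\prod_{i=0}^{C-1}\frac{b-i}{I-i}\prod_{i=C}^{t-1}\Big(1-\frac{b-C}{I-i}\Big)
\ge\Big(\frac{t(b-C)}{CI}\Big)^Ce^{-4bt/I}\\
&\ge\Big(\frac m{128qC}\Big)^Ce^{-4m/q}
\ge\Big(\frac m{400qC}\Big)^C\ge\frac{\log K}K ,
\end{align*}
where we used $4m/q\le C$ and \eqref{defC}. Given $k$, $\bz_k$ and $\bx$, the number of events $E_j$ that occur is binomial with mean $(K-1)\pi\to\infty$. It exceeds half of its mean with probability $1-o(1)$.
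\end{proof}

\begin{proof}[Proof of theorem \ref{thm:fail}]
The events of lemmas \ref{lem:typical} and \ref{lem:crowded} do not involve the minimizer. Fix data and sets for which both hold, and take $(W,U)$ and $v=(\alpha,1)$ as above. From now on only the test pair is random.

By lemma \ref{lem:small}, $\E|f_k(\bx)|\le\frac\omega K\sum_{k,\ell}\|\bu_{k,\ell}\|=o(C)$. Hence
\begin{equation}\label{true}
f_k(\bx)<\frac C{4q}\qquad\text{with probability }1-o(1).
\end{equation}
Now condition on $k$ and on a value $t\in[M/4,4M]$. Then $T$ is a uniform $t$-subset of $I_k^\alpha$, so every $E_j$ has probability exactly $\pi$. Write $B=B^\alpha_{k,j}$. For $\ell\in B$ we have $\bc_{j,\ell}(v)\ge1$, and so $\ip{\bu_{j,\ell},\bw_v}\ge\frac1{2q}-\xi_{j,\ell}$. On the event $E_j$ it follows that
\begin{equation}\label{wrong}
f_j(\bx)\ge\frac C{2q}-Y_j,\qquad
Y_j:=\sum_{\ell\in T\cap B}\xi_{j,\ell}+\sum_{\ell\notin T\cap B}\|\bu_{j,\ell}\|\,\|\bw_{x_\ell}\| .
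\end{equation}
Condition further on $E_j$. Then $T\cap B$ is a uniform $C$-subset of $B$. Any given position lies in $T\setminus B$ with probability at most $t/(I-b)\le16\mu_1$. Given $T$, the words in $I_k^\alpha\setminus T$ follow their usual law conditioned to differ from $v$, and the words outside $I_k^\alpha$ follow their usual law. So for every $\ell$,
\[
\E\big[\|\bw_{x_\ell}\|\,\ones_{\{\ell\notin T\cap B\}}\ \big|\ k,t,E_j\big]\le16\mu_1\|\bw_v\|+\frac{\omega}{1-\mu_1}\le18\omega .
\]
Summing over $j$ and applying lemma \ref{lem:small} gives, uniformly in $k$ and $t$,
\[
\E\Big[\sum_{j\ne k}\ones_{E_j}Y_j\ \Big|\ k,t\Big]
\le\pi\sum_{j,\ell}\Big(\frac Cb\,\xi_{j,\ell}+18\omega\|\bu_{j,\ell}\|\Big)=o(\pi KC).
\]
Suppose the test pair is $\alpha$-crowded and $Y_j>C/(4q)$ for every $j$ such that $E_j$ occurs. Then the sum on the left is at least $(K-1)\pi C/(8q)$. By Markov's inequality this has probability $o(1)$. By lemma \ref{lem:crowded} and \eqref{wrong}, with probability $1-o(1)$ some $j\ne k$ therefore has $f_j(\bx)\ge C/(4q)$. Comparing with \eqref{true} completes the proof.
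\end{proof}

\section{Proof of theorem \ref{thm:sharp}}\label{app:sharp}

Let $\sigma$ be the maximum of $\mavg(W,U)$ over $\|W\|_F=\|U\|_F=1$, and let $\Omega$ be the compact set of maximizers. We show that suitable minimizers are close in direction to $\Omega$, and that all elements of $\Omega$ generalize.

\subsection{Choosing the weight decay}
\begin{lemma}\label{lem:critical}
Fix a training set with $\sigma>0$ and let $\lambda_c=(1-1/K)\sigma$. For $\lambda<\lambda_c$ all minimizers are nonzero. As $\lambda\uparrow\lambda_c$, the distance from $(W/\|W\|_F,U/\|U\|_F)$ to $\Omega$ tends to $0$, uniformly over minimizers.
\end{lemma}
\begin{proof}
Constants in this proof may depend on the training set. If $\|W\|_F^2=\|U\|_F^2=S$, a Taylor expansion at the origin gives
\begin{equation}\label{taylor}
\risk_0=\log K-(1-1/K)\,\mavg(W,U)+O(S^2).
\end{equation}
So for $\lambda<\lambda_c$, small multiples of an element of $\Omega$ have $\risk_{\rm emp}<\log K$, and minimizers have $W\ne0$ and $U\ne0$. The scores are invariant under $(W,U)\mapsto(tW,U/t)$, so a minimizer has $\|W\|_F^2=\|U\|_F^2=S$ for some $S>0$. By lemma \ref{lem:compare}, $\psi(\sigma S)+\lambda S<\psi(0)$. By strict convexity, $(\psi(0)-\psi(\sigma S))/S$ decreases strictly in $S$ from its limit $\lambda_c$ at $0$. Hence $S\to0$ as $\lambda\uparrow\lambda_c$. Using \eqref{taylor} to compare the minimizer with an element of $\sqrt S\,\Omega$ gives $\mavg(W,U)/S\ge\sigma-O(S)$. The lemma follows by compactness.
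\end{proof}

\subsection{The maximizers of the average margin}
Let $\hat\Gamma=\frac1{KL}\sum_{k,\ell}(\bc_{k,\ell}-\bar\bc_\ell)(\bc_{k,\ell}-\bar\bc_\ell)^T$. If $\hat\Gamma\ne0$ then $\sigma>0$ by \eqref{avg}. In that case Cauchy--Schwarz shows that every $(W,U)\in\Omega$ has $\bu_{k,\ell}$ equal to a common positive multiple of $W(\bc_{k,\ell}-\bar\bc_\ell)$, and that every row of $W$ lies in the top eigenspace of $\hat\Gamma$. Up to a term that does not depend on $j$, the score $f_j(\bx)$ is then a positive combination of the quantities
\[
F^w_j(\bx)=\sum_{\ell=1}^L\sum_{i=1}^nw(x_\ell)\,w(x_{j,i,\ell}),
\]
where $w\in\real^\voc$ ranges over unit top eigenvectors of $\hat\Gamma$ and the coefficients do not depend on $j$.

The matrix $A$ of \eqref{moments} has positive entries. Let $\chi>\mu_1$ be its Perron eigenvalue, let $r$ be the positive eigenvector with $r_1=1$, and let $\rho=\ip{\mu,r}\ge\mu_1$. The eigenvalue equation reads $(\chi-\mu_\beta)r_\beta=(n-1)\rho\mu_\beta$. It implies
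\begin{equation}\label{perron}
\chi-\mu_1=(n-1)\rho\mu_1,\qquad r_\beta\le\frac{\mu_\beta}{\mu_1}\le1,\qquad\|r\|^2\le\frac\rho{\mu_1}.
\end{equation}
Since $\chi\ge(n-1)\|\mu\|_2^2$, we also have $n\rho\ge n/(2n_*)-1$. As $n/\ncrit\to\infty$, it follows that
\begin{equation}\label{snr}
\frac{nL\rho^2}{\log K}\ge\max\Big\{\frac{nL\mu_1^2}{\log K},\ \frac{L\mu_1}{\log K}\Big(\frac n{2n_*}-1\Big)\Big\}\longrightarrow\infty .
\end{equation}

\begin{lemma}\label{lem:eig}
With high probability $\hat\Gamma\ne0$ and every unit top eigenvector of $\hat\Gamma$ is within distance $o(\mu_1^2)$ of the subspace $\mathcal H=\{\theta\otimes r:\theta\in\real^q,\ \theta\perp\ones_q\}$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the covariance matrix of $\bc$. By \eqref{moments}, it acts as $\frac nqA$ on $\theta\otimes\real^s$ for $\theta\perp\ones_q$, and as $\frac nq({\rm diag}(\mu)-\mu\mu^T)$ on $\ones_q\otimes\real^s$. By interlacing, all eigenvalues of $A$ other than $\chi$ are at most $\mu_1$. So the top eigenspace of $\Gamma$ is $\mathcal H$, and by \eqref{perron} the spectral gap is at least $\Delta=n^2\mu_1^2/(2q)$. We have
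\[
\hat\Gamma=\frac1{KL}\sum_{k,\ell}(\bc_{k,\ell}-\E\bc)(\bc_{k,\ell}-\E\bc)^T-\frac1L\sum_\ell(\bar\bc_\ell-\E\bc)(\bar\bc_\ell-\E\bc)^T .
\]
Let $\zeta=\|\hat\Gamma-\Gamma\|_F$. Since $\|\bc\|\le n$ and $L\le K$, independence gives $\E\zeta\lesssim n^2/\sqrt{KL}+n^2/K\lesssim n^2/\sqrt{KL}$. Since $KL\mu_1^8\ge L\mu_1\to\infty$, we get $\zeta=o(\mu_1^2\Delta)$ with high probability. In particular $\hat\Gamma\ne0$. Projecting the eigenvalue equation of a unit top eigenvector of $\hat\Gamma$ onto $\mathcal H^\perp$ shows that its distance to $\mathcal H$ is at most $\zeta/(\Delta-\zeta)$.
\end{proof}

\subsection{Proof of generalization}
For a word $v=(\alpha,\beta)$ write $r(v)=r_\beta$. Given a test pair $(k,\bx)$ and a class $j$, define the $q\times q$ matrix
\[
G_j(\alpha,\alpha')=\sum_{\ell:\ z_{k,\ell}=\alpha,\ z_{j,\ell}=\alpha'}\ \sum_{i=1}^nr(x_\ell)\,r(x_{j,i,\ell}).
\]
The matrix $G_k$ is diagonal. Call the test pair \emph{regular} if the diagonal entries of $G_k$ are at least $\frac34nL\rho^2/q$ and, for all $j\ne k$, the entries of $G_j$ are within a factor $1\pm\frac14$ of $nL\rho^2/q^2$.

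Consider the joint law of the data and the test pair, and fix $j\ne k$ and $\alpha,\alpha'$. The sum $Y$ of $r(x_\ell)$ over the positions in $G_j(\alpha,\alpha')$ is a sum of $L$ independent $[0,1]$-valued variables, with mean $L\rho/q^2\ge1000\log K$. Given the latent variables and $\bx$, the entry $G_j(\alpha,\alpha')$ is again such a sum, with mean $n\rho Y$. Apply the Chernoff bound twice with relative error $1/10$, using \eqref{snr} the second time. The entry is then in the required range except with probability $O(K^{-3})$. The same argument applies to $G_k$, with $\E Y=L\rho/q$. By a union bound and Markov's inequality, with high probability the regular pairs have test probability $1-o(1)$.

Take a regular pair and a unit top eigenvector $w$ of $\hat\Gamma$. By lemma \ref{lem:eig}, $w$ is within $o(\mu_1^2)$ of some $w^\circ=\theta\otimes r/\|r\|$ with $\theta\perp\ones_q$ and $\frac12\le\|\theta\|^2\le1$. We have $F_j^{w^\circ}=\theta^TG_j\theta/\|r\|^2$. Constant matrices do not contribute to this quadratic form, and $\|\theta\|_1^2\le q\|\theta\|^2$. So for $j\ne k$, by \eqref{perron},
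\[
F_k^{w^\circ}(\bx)-F_j^{w^\circ}(\bx)\ge\Big(\frac34-\frac14\Big)\frac{nL\rho^2\|\theta\|^2}{q\|r\|^2}\ge\frac{nL\mu_1^2}{4q}.
\]
Replacing $w^\circ$ by $w$ changes each $F_j$ by at most $2nL\|w-w^\circ\|=o(nL\mu_1^2)$. Thus every element of $\Omega$ classifies every regular pair with strictly positive margins. There are finitely many pairs, so the same holds on a neighborhood of $\Omega$. By lemma \ref{lem:critical}, it holds for all minimizers when $\lambda$ is slightly below $\lambda_c$. This proves theorem \ref{thm:sharp}. \qed

\section{Proof of theorem \ref{thm:ln}}\label{app:ln}

\subsection{A change of variables}
The vectors $\by_v=\varphi(\bw_v)/\sqrt d$ range over the unit sphere of $\ones_d^\perp$. Set
\[
\Phi(\bx)=\frac{(\by_{x_1},\dots,\by_{x_L})}{\sqrt L},\quad
\theta_k=\sqrt{dL}\,(\bu_{k,1},\dots,\bu_{k,L}),\quad
S^2=\frac1K\sum_k\|\theta_k\|^2,\quad
\Lambda=\frac{\lambda K}{dL}.
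\]
Then $\|\Phi(\bx)\|=1$, $f_k(\bx)=\ip{\theta_k,\Phi(\bx)}$ and $\risk^*_{\rm emp}=\risk_0+\Lambda S^2/2$. Minimizers exist by compactness and coercivity. The condition in part (i) of the theorem reads $\Lambda\log K\ge\delta^{1/3}$.

Let $\hat P$ be the empirical distribution on $\voc^2$ of the pairs $(x_{k,i,\ell},x_{k,i',\ell})$ with $i\ne i'$. Its mean $P$ is the law of two independent words from one uniformly random concept. With high probability,
\begin{equation}\label{good}
\|\hat P-P\|_{\infty\to1}\le4\delta
\qquad\text{and}\qquad
\Big|\frac{|\{\ell:z_{k,\ell}=\alpha,\ z_{j,\ell}=\alpha'\}|}{L}-\frac1{q^2}\Big|\le2\delta
\end{equation}
for all $j\ne k$ and all $\alpha,\alpha'$. Indeed, for fixed sign vectors, $a^T\hat Pa'$ is an average of $KL$ independent variables in $[-1,1]$. By Hoeffding's inequality the first bound fails with probability at most $4^{n_w}e^{-8KL\delta^2}=o(1)$, and the second with probability $O(K^{-6})$. We assume \eqref{good} from now on. It implies that the one-word marginals $\hat p$ and $p$ of $\hat P$ and $P$ satisfy $\|\hat p-p\|_1\le4\delta$.

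Since $d\ge q$, the space $\ones_d^\perp$ contains unit vectors $\cpt_1,\dots,\cpt_q$ that sum to zero. The \emph{collapsed weights of scale $S'$} are $\by_{(\alpha,\beta)}=\cpt_\alpha$ and $\theta_k=S'L^{-1/2}(\cpt_{z_{k,\ell}})_\ell$. They give the score $S'$ to the correct class and, by \eqref{good}, the score $O(\delta S')$ to all others. So they satisfy
\begin{equation}\label{collapsed}
\mmin\ge(1-O(\delta))S'\ge S'/2 .
\end{equation}

\subsection{Proof of approximate collapse}
Fix a minimizer, for an arbitrary $\lambda>0$. We first control the size of its weights.

\begin{lemma}\label{lem:size}
We have $S\ge\frac1{16}\min\{\frac1{4\Lambda},\log K\}$ and $\|\theta_j\|\le2/\Lambda$ for every $j$.
\end{lemma}
\begin{proof}
Let $S'=\min\{\frac1{4\Lambda},\log K\}$. Since $\psi'\le-\frac12$ on $[0,\log(K-1)]$, the collapsed weights of scale $S'$ have $\risk^*_{\rm emp}\le\log K-S'/4+S'/8$. The minimizer has $\mavg\le2S$, so it has $\risk^*_{\rm emp}\ge\psi(2S)\ge\log K-2S$. This proves the first claim.

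Let $\pi_j(\bx)$ be the softmax probability of class $j$. Pairing the stationarity condition for $\theta_j$ with $\theta_j$ gives
\[
\Lambda\|\theta_j\|^2=\frac1n\sum_if_j(\bx_{j,i})-\frac1n\sum_{k,i}\pi_j(\bx_{k,i})f_j(\bx_{k,i}).
\]
By lemma \ref{lem:compare} the scores of any sentence sum to zero, so $\sum_{j'}e^{f_{j'}}\ge K$. Thus $\pi_j\le1/K$ wherever $f_j<0$. As $|f_j|\le\|\theta_j\|$, the right side is at most $2\|\theta_j\|$.
\end{proof}

Define the concept means, the variance within concepts, and the mean feature of a class by
\[
\bar\by_\alpha=\sum_\beta\mu_\beta\by_{(\alpha,\beta)},\qquad
\nu=\frac1q\sum_{\alpha,\beta}\mu_\beta\|\by_{(\alpha,\beta)}-\bar\by_\alpha\|^2,\qquad
\Psi_k=\frac{(\bar\by_{z_{k,1}},\dots,\bar\by_{z_{k,L}})}{\sqrt L}.
\]

\begin{lemma}\label{lem:approx}
We have $\nu\lesssim\delta$, $\ \sum_k\|\theta_k/S-\Psi_k\|^2\lesssim K\delta$, and $|\ip{\Psi_k,\Psi_j}|\lesssim\delta$ for all $j\ne k$.
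\end{lemma}
\begin{proof}
Let $\bar\Phi_k$ be the mean of $\Phi$ over the training sentences of class $k$, let $\bar\Phi$ be its mean over the whole training set, and let $V=\frac1{Kn}\sum_{k,i}\|\Phi(\bx_{k,i})-\bar\Phi_k\|^2$. Then
\[
\mavg=\frac1{K-1}\sum_k\ip{\theta_k,\bar\Phi_k-\bar\Phi}
\qquad\text{and}\qquad
1=V+\frac1K\sum_k\|\bar\Phi_k-\bar\Phi\|^2+\|\bar\Phi\|^2 .
\]
Lemma \ref{lem:compare} and \eqref{collapsed} give $\mavg\ge(1-O(\delta))S$. Therefore
\begin{equation}\label{energy}
\frac1K\sum_k\Big\|\frac{\theta_k}S-(\bar\Phi_k-\bar\Phi)\Big\|^2+V+\|\bar\Phi\|^2=2-\frac{2(K-1)}{K}\,\frac{\mavg}S\lesssim\delta .
\end{equation}
Writing variances in terms of pairs, we have
\[
V=\Big(1-\frac1n\Big)\sum_{v,v'}\hat P(v,v')\big(1-\ip{\by_v,\by_{v'}}\big),\qquad
\nu=\sum_{v,v'}P(v,v')\big(1-\ip{\by_v,\by_{v'}}\big).
\]
Since $n\ge2$, Grothendieck's inequality and \eqref{good} give $\nu\le2V+8\delta\lesssim\delta$. By Jensen's inequality,
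\[
\frac1K\sum_k\|\bar\Phi_k-\Psi_k\|^2\le\sum_{\alpha,\beta}\hat p(\alpha,\beta)\|\by_{(\alpha,\beta)}-\bar\by_\alpha\|^2\le\nu+4\|\hat p-p\|_1\lesssim\delta .
\]
Together with \eqref{energy} this proves the second claim.

Finally, let $\bar\by=\frac1q\sum_\alpha\bar\by_\alpha=\sum_vp(v)\by_v$. Jensen's inequality gives $\|\sum_v\hat p(v)\by_v\|\le\|\bar\Phi\|$, so $\|\bar\by\|\le\|\bar\Phi\|+4\delta\lesssim\sqrt\delta$. By \eqref{good}, $\ip{\Psi_k,\Psi_j}=\|\bar\by\|^2+O(\delta)=O(\delta)$.
\end{proof}

\subsection{Proof of generalization}
Lemma \ref{lem:approx} controls most classes. It remains to show that the few exceptional classes do not attract many test sentences from the others.

\begin{proof}[Proof of theorem \ref{thm:ln}(i)]
Draw one independent test sentence from each class $k$, and let $\Phi_k$ be its feature vector. The expected number of errors on these $K$ sentences is $K(1-\acc)$. Set $\be_k=\theta_k/S-\Phi_k$. Since $\E\Phi_k=\Psi_k$ and $\E\|\Phi_k-\Psi_k\|^2\le q\nu$, lemma \ref{lem:approx} gives $\E\sum_k\|\be_k\|^2\lesssim K\delta$.

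For $j\ne k$, the product $\ip{\Phi_k,\Phi_j}$ is an average of $L$ independent variables in $[-1,1]$, with mean $\ip{\Psi_k,\Psi_j}$. By Hoeffding's inequality there is $\delta'=O(\delta)$ such that, except with probability $O(K^{-6})$, we have $|\ip{\Phi_k,\Phi_j}|\le\delta'$ for all $j\ne k$. Suppose this holds. Then the $k$th sentence is correctly classified unless $\|\be_k\|\ge\frac14$ or $\ip{\be_j,\Phi_k}\ge\frac12$ for some $j\ne k$.

Let $N_j$ be the number of $k$ with $\ip{\be_j,\Phi_k}\ge\frac12$. Summing over these $k$ and applying Cauchy--Schwarz gives
\[
N_j^2/4\le\|\be_j\|^2(N_j+\delta'N_j^2).
\]
By lemma \ref{lem:size}, $\|\be_j\|\lesssim1+1/(\Lambda\log K)\lesssim\delta^{-1/3}$. So $\delta'\|\be_j\|^2\le\frac18$, and hence $N_j\le8\|\be_j\|^2$. The number of errors is therefore at most $24\sum_k\|\be_k\|^2$. Taking expectations gives $1-\acc\lesssim\delta$.
\end{proof}

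\begin{proof}[Proof of theorem \ref{thm:ln}(ii)]
By part (i) we may assume $\Lambda\log K<\delta^{1/3}$. Comparing the minimizer with the collapsed weights of scales $4\log K$ and $S$ gives
\[
\risk_0\le\frac1K+8\Lambda\log^2K=o(1)\qquad\text{and}\qquad\risk_0\le Ke^{-S/2}.
\]
Let $\gamma=1/(8\log K)$. A training sentence with some margin at most $\gamma S$ has loss at least $e^{-\gamma S}/2$. So the fraction of such sentences is at most $2e^{\gamma S}\risk_0$. This is $o(1)$, by the first bound if $S\le8\log K$ and by the second bound otherwise.

We transfer this estimate to test sentences by a PAC-Bayes argument. Condition on the latent variables, so that the training sentences are independent. Fix a $1/K$-net of the unit sphere of $\real^d$ with at most $(3K)^d$ points. A hypothesis consists of a net point $\by'_v$ for each word and of vectors $\vartheta_1,\dots,\vartheta_K\in\real^{dL}$. Its scores are $\ip{\vartheta_j,\Phi'(\bx)}$, where $\Phi'$ and $\Psi'_j$ are built from the $\by'_v$. Its loss on a sentence is $1$ if some margin is at most $\gamma/2$, and $0$ otherwise. Let ${\rm gap}$ denote its test loss minus its training loss.

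Put $\sigma=\gamma/(16\sqrt{\log K})$. The prior $\Pi$ draws the $\by'_v$ uniformly from the net, and then draws independent $\vartheta_j\sim\mathcal N(\Psi'_j,\sigma^2I)$. For a fixed hypothesis and $t>0$, Hoeffding's lemma gives $\E e^{t\cdot{\rm gap}}\le e^{t^2/(8Kn)}$. Markov's inequality and the Donsker--Varadhan formula then show that, with probability at least $1-1/K$, all distributions $Q$ on hypotheses satisfy
\begin{equation}\label{pb}
\E_Q[{\rm gap}]\le\frac{{\rm KL}(Q\|\Pi)+\log K}t+\frac t{8Kn}.
\end{equation}
Let $Q$ take $\by'_v$ to be a net point closest to $\by_v$, and draw independent $\vartheta_j\sim\mathcal N(\theta_j/S,\sigma^2I)$. Since $\|\Psi'_j-\Psi_j\|\le1/K$, lemma \ref{lem:approx} gives
\[
{\rm KL}(Q\|\Pi)+\log K\lesssim d\,n_w\log K+K\delta\log^3K .
\]
So the left side is at most $\varepsilon_K^2K$ for a deterministic sequence $\varepsilon_K\to0$. The choice $t=\varepsilon_KK$ in \eqref{pb} yields $\E_Q[{\rm gap}]\le2\varepsilon_K$.

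Fix any sentence $\bx$. We have $\|\theta_j\|/S\le\sqrt K$ and $\|\Phi'(\bx)-\Phi(\bx)\|\le1/K$. So under $Q$ the $j$th score differs from $f_j(\bx)/S$ by at most $K^{-1/2}$ plus the absolute value of an $\mathcal N(0,\sigma^2)$ variable. With probability at least $1-2/K$, all $K$ differences are at most $\gamma/4$. It follows that the mean training loss under $Q$ is $o(1)$, and that the mean test loss under $Q$ is at least $1-\acc-2/K$. Hence $1-\acc=o(1)$.
\end{proof}

\end{document}
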